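# A Dimension-Free Guarantee for Postoptimization in Linear Programming Discriminant Analysis with Log-Concave Data

Claude

*Autonomous unpublished manuscript*

Linear programming (LP) has long served as a substitute for a harder task in discriminant analysis, that of finding a hyperplane which misclassifies as few points of two groups as possible. This task is an integer program (IP). For unrestricted data, no polynomial algorithm approximates it within a constant factor unless P = NP (see Arora et al., 1997).

Glover (1993) proposed a simple way to narrow the gap between the two problems. One minimizes the sum of the deviations of the misclassified points, under a normalization that fixes the difference between the mean scores of the groups. One then gives weight zero to the point with the largest deviation and solves again. Related deletion rules have become standard heuristics for infeasible linear systems (see Chinneck, 2001), but we know of no guarantee for Glover's procedure.

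There are reasons to doubt that one exists. Mislabeled points pull the hyperplane toward themselves, so the largest deviation may belong to a correctly labeled point, and a deleted point is never restored. In $d$ dimensions, moreover, an LP hyperplane typically rests on $d$ data points, and one might expect a few bad labels to push a comparable number across it.

This paper asks how many points the procedure misclassifies when $k$ labels are wrong. Suppose that $n$ points are drawn independently from an arbitrary log-concave density and labeled by a fixed hyperplane with probability at least $\gamma$ on each side. An adversary inspects the sample and changes any $k$ labels. We prove that if $n\ge Cd$, then with probability at least $1-4e^{-t}$ the procedure finds a hyperplane with at most $C(k+t)$ errors within $3k+t$ deletions. The constant $C$ depends only on $\gamma$. The procedure is used exactly as proposed and needs no knowledge of $k$ or of the density. To our knowledge, this is the first error bound free of the dimension for any polynomial algorithm in this setting.

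We also compare the procedure with the true integer optimum OPT. For a log-concave sample, with probability at least $1-1/n$, it makes at most $C(\mathrm{OPT}+d\log n)$ errors on every division of the points into two groups of size at least $\gamma n$. Examples show that the first LP alone satisfies neither bound, and that the dependence on $\gamma$ cannot be removed.

## THE MIN SUM MODEL AND ITS POSTOPTIMIZATION

The data are row vectors $A_i\in\mathbb R^d$, $i\in G=\{1,\dots,n\}$, divided into nonempty groups $G_1$ and $G_2$ of sizes $n_1$ and $n_2$. Put $y_i=-1$ on $G_1$ and $y_i=1$ on $G_2$. A hyperplane is given by a nonconstant affine function $f(A)=Ax-b$. The external deviation of point $i$ is
$$\alpha_i(f)=\max\{0,-y_if(A_i)\},$$
and the point is *misclassified* if $\alpha_i(f)>0$. The normalization of Glover (1990 and 1993) is
$$\ell(f):=\frac1{n_2}\sum_{i\in G_2}f(A_i)-\frac1{n_1}\sum_{i\in G_1}f(A_i)=\text{a positive constant}.\tag{N}$$
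The choice of the constant only rescales the solutions. For a set $R\subseteq G$ of retained points, let LP($R$) be the linear program
$$\text{Minimize }\sum_{i\in R}\alpha_i(f)\quad\text{subject to (N)}.$$
The constraint (N) always involves all $n$ points. With unit initial weights, Glover's procedure is as follows.

**Postoptimizing Heuristic**

1. Set $R=G$.
2. Solve LP($R$). Record the solution if it misclassifies fewer points of $G$ than every earlier one.
3. If no point of $R$ has a positive deviation, return the last recorded solution. Otherwise delete from $R$ a point of largest deviation and go to step 2.

Our results hold for every choice among optimal solutions and tied points. For points drawn from a density, the group means almost surely differ under every division, so each LP has a solution. Also, almost surely, the points lying on any hyperplane are affinely independent. A small perturbation therefore moves all of them to their correct sides, and nothing is gained by counting them as correctly classified.

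## THE APPROXIMATION ISSUE

For arbitrary data, the minimum number of errors can be approximated within a factor of order $d$ (see Amaldi and Kann, 1998). More is known for log-concave densities, which include normal densities and uniform densities on convex bodies.

Awasthi, Balcan, and Long (2017) minimized a hinge loss in a prescribed sequence of shrinking bands. For hyperplanes through the mean of an isotropic log-concave distribution, they obtained an error probability within a constant factor of the best, plus a term $\varepsilon$. Shen (2021) achieved this with a sample of size $d/\varepsilon$, up to logarithmic factors. Zheng (2026) obtained a constant factor for all hyperplanes with a polynomial sample, including the very unequal groups that we exclude.

These results concern the error on a new point, for which $\varepsilon$ cannot fall below order $d/n$ (see Balcan and Long, 2013). Expressed as a number of points, their guarantees thus contain an additive term of order at least $d$. When $k$ is about $\sqrt d$, for example, they allow order $d$ errors, whereas we obtain order $\sqrt d$.

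Our proof draws on three earlier ideas. From Awasthi, Balcan, and Long we take the principle that mislabeled points do limited harm once they are confined to a band. Talwar (2020), working under a margin assumption, combined optimality conditions with bounds on sums of corrupted points, as we do without a margin. Finally, our treatment of the dual solution uses a weighted form of the restricted isometry estimates of Candès and Tao (2005), which Adamczak et al. (2011) extended to log-concave vectors.

## TWO LIMITATIONS

The following examples indicate what a guarantee can and cannot say. In both, $m\ge6$ is fixed and $n\to\infty$.

**A Single Pass Is Not Enough**

Convex losses are known to lose a logarithmic factor under adversarial labels (see Diakonikolas et al., 2020), and (N) does not prevent this. Let $A=(a_1,a_2)$ have independent coordinates with density $e^{-|a|}/2$. Set $y=\operatorname{sign}a_2$ if $|a_2|>m$, and $y=\operatorname{sign}a_1$ otherwise. The line $a_1=0$ has error probability $\eta=e^{-m}/2$.

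The groups have equal probability, and $2\alpha(f)=|f|-yf$. By the law of large numbers, applied uniformly on the unit sphere of coefficients, every limiting direction of solutions of LP($G$) maximizes $E[yf]/E|f|$. Here
$$E[y]=0,\qquad E[ya_1]=1-e^{-m},\qquad E[ya_2]=(m+1)e^{-m}.$$
Let $\lambda=E[ya_2]/E[ya_1]<1$. By symmetry, a maximizer is a positive multiple of $a_1+\sigma a_2$ with $\sigma\ge0$, and it maximizes $(1+\lambda\sigma)/E|a_1+\sigma a_2|$.

Since $E|a_1+z|=|z|+e^{-|z|}$, the denominator lies between $1$ and $1+\sigma^2$. The ratio is therefore at most $1+\lambda\sigma$, while at $\sigma=\lambda/2$ it is at least $1+\lambda^2/5$. Hence a maximizer has $\sigma\ge\lambda/5$. It disagrees with $\operatorname{sign}a_1$ with probability $\sigma/(2+2\sigma)\ge\lambda/12$, so its error probability is at least
$$\lambda/12-\eta\ge(m-5)\eta/6.$$
Thus the first LP can misclassify order $k\log(n/k)$ points.

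**Very Unequal Groups**

Let $d=1$ and let $A$ be standard exponential. Choose $b_0$ with $P(A<b_0)=\gamma=me^{-m}$. Group 2 consists of the points below $b_0$, together with the mislabeled points above $m$, which have probability $e^{-m}$.

The mean of Group 2 exceeds $(m+1)e^{-m}/(\gamma+e^{-m})=1$, which is the overall mean. For large $n$, (N) therefore forces $x>0$. Every admissible rule then misclassifies either all points below $b_0$ or all of Group 1, and so makes at least $(m-o(1))k$ errors. Since $m\ge\log(1/\gamma)$, no method that obeys (N) has a ratio independent of $\gamma$.

## THE GUARANTEE

Let $A_1,\dots,A_n$ be independent with a common distribution $\mu$ that has a log-concave density on $\mathbb R^d$.

**Theorem 1**

*For each $\gamma\in(0,1/2]$ there is a constant $C$ with the following property. Let $g$ be a fixed affine function with $\mu(g>0)\ge\gamma$ and $\mu(g<0)\ge\gamma$. Let $n\ge Cd$ and $t\ge1$. With probability at least $1-4e^{-t}$, the following holds for every division of the sample into two nonempty groups. If $g$ misclassifies $k$ points, then after at most $3k+t$ deletions the heuristic has recorded a hyperplane that misclassifies at most $C(k+t)$ points.*

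The proof occupies the next three sections. We first establish properties of the sample that do not involve the labels. We then show that few deletions suffice to make all retained deviations small. Finally, we count the remaining errors by means of the dual solution.

Throughout, $c$ and $C$ denote positive constants that depend only on $\gamma$ and may change from line to line. Euclidean length is written $|\cdot|$.

## PROPERTIES OF THE SAMPLE

The heuristic is unaffected by an invertible affine change of coordinates. We may thus assume that $\mu$ is isotropic (it has mean zero and identity covariance) and that $g(A)=a_1-b_0$, where $a_1$ is the first coordinate. Chebyshev's inequality gives $|b_0|\le\gamma^{-1/2}$. For $q(A)=Ax-b$ put $\|q\|^2=|x|^2+b^2$. Write $g_i=g(A_i)$, which is almost surely nonzero.

We use four known facts. The constants in the first three are absolute.

**(F1)** Affine images and independent sums of log-concave vectors are log-concave. An isotropic log-concave density in the plane is at most $Ce^{-c|z|}$ (see Lovász and Vempala, 2007; Klivans, Long, and Tang, 2009).

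**(F2)** For a log-concave vector $X$ and $p\ge1$,
$$(E|X|^p)^{1/p}\le C\Big(E|X|+\max_{|x|\le1}(E|Xx|^p)^{1/p}\Big).$$
This is Paouris' inequality in the form of Adamczak et al. (2014).

**(F3)** An isotropic log-concave vector $X$ in $\mathbb R^m$ satisfies $P(|X|\le c\sqrt m)\le e^{-cm}$ (see Bizeul, 2025).

**(F4)** For each $\varepsilon>0$, given $m\ge C_\varepsilon d$ independent points from one distribution on $\mathbb R^d$, the frequencies of all half spaces are within $\varepsilon$ of their probabilities, except with probability $e^{-c_\varepsilon m}$ (see Vapnik and Chervonenkis, 1971).

For a unit vector $\xi$ orthogonal to the first axis, let $\rho$ be the density of $z=(g(A),A\xi)$. (If $d=1$, read $A\xi$ as an independent standard normal variable.) Every affine $q$ satisfies
$$|q(A)|\le C\|q\|(1+|z|)\tag{1}$$
for a suitable $\xi$. To focus on points near the hyperplane, define for $0<w\le\infty$
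$$Z_w=Ee^{-|g(A)|/w},\qquad d\mu_w=Z_w^{-1}e^{-|g|/w}\,d\mu.$$
Each $\mu_w$ is log-concave. Part (a) of the first lemma is standard, and a similar statement is used in Zheng (2026).

**Lemma 1**

*(a) We have $\rho(z)\le Ce^{-c|z|}$ everywhere. Also $\rho\ge c$ on a square $|z_1|\le r$, $|z_2-\zeta|\le r$, where $r\in(0,1]$ is a constant and $|\zeta|\le C$.*

*(b) We have $Z_w\le C\min(w,1)$. Under $\mu_w$, the variance of $A\xi$ is at least $c$, and $Ee^{c|q(A)|}\le C$ whenever $\|q\|\le1$.*

Proof. The upper bound in (a) follows from (F1) and the bound on $b_0$. It implies that, for a small constant $\lambda$, the convex set $\{\rho\ge\lambda\}$ has probability at least $1-\gamma/2$ and lies in a disk of radius $C$ about the origin. Its part on each side of the line $z_1=0$ has probability at least $\gamma/2$, and hence area at least $c$. Being convex and of bounded diameter, each part contains a disk of constant radius. The convex hull of the two disks contains a disk of constant radius centered on the line, which proves (a).

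By (a), $Z_w$ lies between constant multiples of $\min(w,1)$. Under $\mu_w$ the density of $z$ is therefore at most $Ce^{-c|z|-|z_1|/w}/\min(w,1)$. Integration shows that $z_2$ has a bounded density, and hence variance at least $c$. It also gives $Ee^{c|z|}\le C$ for a smaller $c$, and (1) completes the proof.

For $S\subseteq G$, define
$$H(S)=\max_{\|q\|\le1}\sum_{i\in S}|q(A_i)|,\qquad \Gamma(S)=\sum_{i\in S}|g_i|.$$
The first quantity bounds the pull that $S$ can exert on a hyperplane. The second is the total distance of $S$ from the hyperplane $g=0$.

**Lemma 2**

*With probability at least $1-2e^{-t}$, every set $S$ of size $s\ge1$ and every $w\in(0,\infty]$ satisfy*
$$s\le C(nw+t)+\Gamma(S)/w,\tag{2}$$
$$H(S)\le C\Big[\sqrt{sd}+s\log\Big(2+\frac{n\min(w,1)}s\Big)+\frac{\Gamma(S)}w+t\Big].\tag{3}$$

Proof. For $j=0,1,\dots$, the number of points with $|g_i|\le2^jt/n$ is binomial with mean at most $C2^jt$. By the Chernoff bound, it exceeds a larger constant multiple of $2^jt$ with probability at most $\exp(-2^{j+1}t)$. Except with probability $e^{-t}$, every band $|g|\le w$ thus holds at most $C(nw+t)$ points. At most $\Gamma(S)/w$ points of $S$ lie outside the band, which gives (2).

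For (3), it suffices to treat $w=\infty$ and the values $w=2^js/n\le2$ with $j=0,1,\dots$, since the other values follow on enlarging $C$. We have $H(S)\le s+\max|X|$, where $X=\sum_{i\in S}\pm A_i$ and the maximum is over signs.

Fix $S$, the signs, and $w$, and first let the points have distribution $\mu_w$. Then $X$ is log-concave. Lemma 1(b) gives $E|X|\le C(s+\sqrt{sd})$, and $Ee^{c|Xx|}\le C^s$ for $|x|\le1$. By (F2), $(E|X|^p)^{1/p}\le C(\sqrt{sd}+s+p)$ for all $p\ge1$. Consequently $Ee^{c|X|}\le C^se^{C\sqrt{sd}}$.

Returning to $\mu$ introduces the factor $Z_w^s$:
$$E\exp\big(c|X|-\Gamma(S)/w\big)\le\big(C\min(w,1)\big)^se^{C\sqrt{sd}}.$$
There are at most $(2en/s)^s$ signed sets of size $s$. By Markov's inequality, except with probability $e^{-p}$, all of them satisfy
$$c|X|\le\Gamma(S)/w+s\log\big(Cn\min(w,1)/s\big)+C\sqrt{sd}+p.$$
Take $p=t+s+j+2$, with $j=0$ for $w=\infty$. The exceptional probabilities sum over $s$ and $w$ to less than $e^{-t}$. Since $j\le C\log(2+n\min(w,1)/s)$, we obtain (3).

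The next lemma says that any tilt or shift of the hyperplane meets many points.

**Lemma 3**

*With probability at least $1-e^{-t}$, the following holds for all $\tau$ with $C(d+t)/n\le\tau\le r$ and all affine $q$ that do not depend on $a_1$. At least $cn\tau$ points satisfy $|g_i|\le\tau$ and $\operatorname{sign}(g_i)\,q(A_i)\le-c\|q\|$.*

Proof. We may take $q=q_0+q_1z_2$ with $q_0^2+q_1^2=1$, for a suitable $\xi$. On one of the two intervals making up $r/2\le|z_2-\zeta|\le r$, the function $q$ has constant sign and
$$|q|\ge|q_0+q_1\zeta|+|q_1|r/2\ge c.$$
By Lemma 1(a), each half band $\{0<\pm g\le\tau\}$ has probability between $c\tau$ and $C\tau$. For one choice of sign, the half space $\{\pm q\le-c\}$ has conditional probability at least $c$ in the corresponding half band.

Except with probability $2e^{-cn\tau}$, both half bands receive at least $cn\tau$ points. Condition on which points they receive, and apply (F4) in each. For one $\tau\ge C(d+t)/n$, the claim then holds for all $q$ except with probability $4e^{-cn\tau}$. Sum over $\tau=2^jC(d+t)/n$ with $C$ large, and round other values of $\tau$ down. This completes the proof.

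The last property is the one that removes the dimension from the error bound. A combination of data points can nearly cancel only if its weights are widely spread or rest on points far from the hyperplane.

**Lemma 4**

*There is a constant $c_*\in(0,1/2]$ with the following property. If $t\le c_*d$, then outside the exceptional event of Lemma 2 and a further event of probability at most $e^{-t}$, every $v\in\mathbb R^n$ satisfies*
$$\sqrt d\,|v|\le C\Big(\Big|\sum_iv_iA_i\Big|+\frac nd\sum_i|v_ig_i|\Big).\tag{4}$$

Proof. Put $m_i=n|g_i|/d$. With $w=d/n$, inequalities (2) and (3) bound both $|S|$ and $H(S)$ by $C_1(d+\sum_{i\in S}m_i)$, for a constant $C_1$. Given $u\in[-1,1]^n$, apply this to the sets $\{i:|u_i|>\lambda\}$ and integrate over $0<\lambda<1$. The result is
$$\max\Big\{|u|^2,\ \Big|\sum_iu_iA_i\Big|\Big\}\le C_1\Big(d+\sum_i|u_i|m_i\Big).\tag{5}$$

Next fix a nonzero $\nu\in\mathbb Z^n$, and suppose for the moment that the $A_i$ are independent with arbitrary distributions $\mu_{w_i}$. Note that $d\ge2$. The last $d-1$ coordinates of $\sum\nu_iA_i$ form a log-concave vector $X$, whose covariance $\Sigma$ is at least $c|\nu|^2I$ by Lemma 1(b). If $X'$ is an independent copy, then $(X-X')(2\Sigma)^{-1/2}$ is isotropic and log-concave, and $P(|X|\le a)^2\le P(|X-X'|\le2a)$. Thus (F3) gives constants $c_1,c_2$, independent of the $w_i$, such that
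$$P\Big(\Big|\sum_i\nu_iA_i\Big|\le c_1\sqrt d\,|\nu|\Big)\le e^{-c_2d}.\tag{6}$$

Choose $Q$ so that $c_1(Q-\sqrt{2C_1})\ge2C_1+1$, and let $\varepsilon\le1$ be a small constant. Call a nonzero integer vector $\nu$ *bad* if
$$|\nu|^2\le Q^2d,\qquad\sum_i|\nu_i|m_i\le\varepsilon^2d,\qquad\Big|\sum_i\nu_iA_i\Big|\le c_1\sqrt d\,|\nu|.$$
The indicator of the middle condition is at most $\exp(\varepsilon d-\sum|\nu_i|m_i/\varepsilon)$. This factor changes the distribution of $A_i$ from $\mu$ to $\mu_{w_i}$, where $w_i=\varepsilon d/(n|\nu_i|)$. By (6) and Lemma 1(b),
$$P(\nu\text{ is bad})\le e^{\varepsilon d-c_2d}\prod_{\nu_i\ne0}\frac{C\varepsilon d}{n|\nu_i|}.$$

The first condition implies $\sum|\nu_i|\le Q^2d$, so we may insert the factor $\exp(\varepsilon Q^2d-\varepsilon\sum|\nu_i|)\ge1$. Summing over $\nu$ bounds the probability that a bad vector exists by
$$e^{\varepsilon(1+Q^2)d-c_2d}\Big(1+\frac{C\varepsilon d}n\sum_{l\ge1}\frac{e^{-\varepsilon l}}l\Big)^n\le\exp\Big(d\Big[\varepsilon(1+Q^2)+C\varepsilon\log\frac2\varepsilon-c_2\Big]\Big).$$
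For small $\varepsilon$ this is at most $e^{-c_2d/2}$. Take $c_*=\min(1,c_2)/2$, and assume that no vector is bad.

By homogeneity it suffices to prove (4) when $|v|=Q\sqrt d$. If $\sum|v_i|m_i>\varepsilon^2d$, it holds with $C=Q/\varepsilon^2$. Otherwise round each coordinate toward zero to write $v=\nu+u$, with $\nu$ integral and $u\in[-1,1]^n$. By (5), both $|u|^2$ and $|\sum u_iA_i|$ are at most $2C_1d$. In particular $|\nu|\ge(Q-\sqrt{2C_1})\sqrt d$. The vector $\nu$ meets the first two conditions for being bad, so it fails the third, and
$$\Big|\sum_iv_iA_i\Big|\ge c_1\big(Q-\sqrt{2C_1}\big)d-2C_1d\ge d.$$
Thus (4) holds with $C=Q$, which completes the proof.

## THE COURSE OF THE HEURISTIC

From now on we assume the conclusions of Lemmas 2 and 3, and that of Lemma 4 when $t\le c_*d$. Together they have probability at least $1-4e^{-t}$. The rest of the argument is deterministic and applies to every labeling.

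Let $M=\{i:y_ig_i<0\}$, so that $|M|=k$, and set
$$L=k+t,\qquad K=L+d,\qquad B=\sqrt{LK},\qquad T_0=\frac{KB}{nL}.$$
We may assume $K\le c_0n$, where $c_0$ is a small constant chosen after all the others. Indeed, if $n\ge2d/c_0$ and $K>c_0n$, then $n\le2L/c_0$ and Theorem 1 is immediate.

The function $s\log(2+a/s)$ increases with $s$. For every $S\subseteq M$, (3) therefore gives
$$H(S)\le C\Big[B+L\log\Big(2+\frac{n\min(w,1)}L\Big)+\frac{\Gamma(S)}w\Big].\tag{7}$$
Taking $w=\infty$ in (7) and (3), we obtain
$$H(M)\le CK\log(2+n/K),\qquad H(G)\le Cn.\tag{8}$$
In particular, $H(M)/n$ can be made as small as we wish by the choice of $c_0$.

We now check that (N) admits $g$. Lemma 3 with $q=\pm1$ and $\tau=r$ places at least $cn$ points on each side of $g$, so $n_1,n_2\ge cn$ for small $c_0$. By (8), $|\ell(q)|\le C\|q\|$ for every $q$. Inequality (2), with $w$ a small constant, gives $\Gamma(G\setminus M)\ge cn$. Since $\Gamma(M)\le\|g\|H(M)$,
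$$\ell(g)\ge\frac{\Gamma(G\setminus M)-C\,\Gamma(M)}n\ge c.$$
We take the constant in (N) to be $\ell(g)$, so that $g$ is feasible in every LP.

**Lemma 5**

*Let $f$ satisfy (N), and let $\theta=\|f-g\|\ge CK/n$. Then at least $cn\min(\theta,1)$ points have $\operatorname{sign}(g_i)f(A_i)\le-c\theta$.*

Proof. Write $f-g=\beta g+q$, where $q$ does not depend on $a_1$. The number $\beta$ is the coefficient of $a_1$ in $f-g$, so $|\beta|\le\theta$. By (N), $\beta\ell(g)=-\ell(q)$. Hence $|\beta|\le C\|q\|$, and so $\|q\|\ge c\theta$.

Apply Lemma 3 with $\tau=c'\min(\theta,1)$, where $c'\le r$ is a small constant. The hypothesis on $\theta$ and the choice of $c_0$ make this $\tau$ admissible. The resulting points satisfy
$$\operatorname{sign}(g_i)f(A_i)\le(1+\theta)\tau-c\theta\le(2c'-c)\theta,$$
which proves the lemma.

The next result shows that small retained deviations limit the pull of the remaining mislabeled points.

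**Lemma 6**

*Let $|G\setminus R|\le3L$ and let $f$ solve LP($R$). Suppose that $\alpha_i(f)\le T$ for all $i\in R$, where $T=uT_0$ and $u\ge1$. Put $S=M\cap R$. Then $H(S)\le CB\log(2+u)$, and the optimal value $V$ satisfies*
$$V\le\Gamma(S)\le\sum_{i\in M,\ |g_i|\le2T}|g_i|+CLT_0\log^2(2+u).\tag{9}$$

Proof. Write $\Delta=f-g$, $\theta=\|\Delta\|$, and $H=H(S)$. For $i\in S$,
$$|g_i|=\alpha_i(g)\le T+|\Delta(A_i)|,\tag{10}$$
so $\Gamma(S)\le LT+\theta H$. Because $g$ is feasible and has objective value $\Gamma(S)$, we have $V\le\Gamma(S)$. Consequently
$$\sum_{i\in R\setminus M}\alpha_i(f)\le\sum_{i\in S}\big(\alpha_i(g)-\alpha_i(f)\big)\le\theta H.$$

Suppose $\theta$ exceeds a sufficiently large multiple of $K/n$. Lemma 5 then supplies at least $cn\min(\theta,1)\ge8L$ points, of which at most $4L$ are deleted or belong to $M$. Each of the others has deviation at least $c\theta$. Hence $cn\min(\theta,1)\le H$. By (8) this excludes $\theta\ge1$ and gives $\theta\le CH/n$. In all cases, therefore,
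$$\theta\le C(K+H)/n.\tag{11}$$

Apply (7) with $w=T+\theta H/L$, for which $\Gamma(S)/w\le L$. Put $\kappa=\sqrt{K/L}\ge1$ and $h=H/B$. Then $B=\kappa L$ and $nT/L=u\kappa^3$, while (11) gives $n\theta H/L^2\le C\kappa^3(1+h)^2$. It follows that
$$h\le C\Big[1+\frac1\kappa\log\big(2+u\kappa^3+C\kappa^3(1+h)^2\big)\Big]\le C\log(2+u)+C\log(2+h).$$
Thus $h\le C\log(2+u)$, which is the first claim.

By (11) and $B\le K$, we now have
$$\theta H\le C(KB/n)\log^2(2+u)=CLT_0\log^2(2+u).$$
By (10), each $i\in S$ with $|g_i|>2T$ has $|g_i|\le2|\Delta(A_i)|$. Such points contribute at most $2\theta H$ to $\Gamma(S)$, which proves (9).

We can now count deletions without having to decide which deleted points were mislabeled.

**Lemma 7**

*There is a constant $\Lambda\ge1$ such that, after at most $3k+t$ deletions, the heuristic reaches a solution whose retained deviations are all at most $\Lambda T_0$.*

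Proof. Let $V_j$ be the optimal value and $D_j$ the largest retained deviation after $j$ deletions. The current solution remains feasible after a deletion, so
$$0\le V_{j+1}\le V_j-D_j.\tag{12}$$
Put $J=\lfloor3k+t\rfloor$, and suppose that $D_j>\Lambda T_0$ for $j=0,\dots,J$.

Let $W(T)$ be the sum of those $D_j$, $j\le J$, that do not exceed $T$. If there are any, let $j$ be the first such index. By (12), $W(T)\le V_j$. Lemma 6 applies at step $j$, so $W(T)$ is at most the right side of (9). Since $D_j\int_{D_j}^\infty T^{-2}\,dT=1$, we obtain
$$J+1=\int_{\Lambda T_0}^\infty\frac{W(T)}{T^2}\,dT\le\sum_{i\in M}|g_i|\int_{|g_i|/2}^\infty\frac{dT}{T^2}+CL\int_\Lambda^\infty\frac{\log^2(2+u)}{u^2}\,du.$$
The first term equals $2k$, and the second is at most $L$ when $\Lambda$ is large. Hence $J+1\le3k+t$, a contradiction.

## COUNTING ERRORS THROUGH THE DUAL

The solution reached in Lemma 7 may have $d$ points on its hyperplane and many more nearby. The dual variables distinguish these from the errors, because every misclassified retained point has dual value exactly one.

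**Proof of Theorem 1**

Let $R$ and $f$ be given by Lemma 7, and put $S=M\cap R$. Lemma 6 with $u=\Lambda$ yields
$$H(S)\le CB,\qquad V\le\Gamma(S)\le CKB/n.\tag{13}$$
Let $F$ be the set of points of $R\setminus M$ that $f$ misclassifies. At most $4L$ points lie outside $R\setminus M$, so it suffices to prove $|F|\le CL$.

By LP duality there are a scalar $v_0$ and numbers $v_i\in[0,1]$, $i\in R$, such that
$$\sum_{i\in R}v_iy_iq(A_i)=-v_0\,\ell(q)\quad\text{for every affine }q.\tag{14}$$
Here $v_i=1$ if $y_if(A_i)<0$, and $v_i=0$ if $y_if(A_i)>0$. The choice $q=f$ gives $v_0=V/\ell(g)$, so $0\le v_0\le CV$. The choice $q=g$ then gives
$$\sum_{i\in R\setminus M}v_i|g_i|\le\Gamma(S)\le CKB/n.\tag{15}$$

First suppose $L>c_*d$, so that $K\le CL$. By (15), $\Gamma(F)\le CK^2/n$. Inequality (2) with $w=K/n$ gives $|F|\le CK\le CL$.

Now suppose $L\le c_*d$. Then $K\le2d$ and $t\le c_*d$, so Lemma 4 is available. Taking linear functions of norm one in (14), and using (13), we find
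$$\Big|\sum_{i\in R\setminus M}v_iy_iA_i\Big|\le H(S)+CV\le CB.$$
Apply (4) to the vector with entries $v_iy_i$ on $R\setminus M$ and zero elsewhere. Its length is at least $\sqrt{|F|}$. Together with (15), this gives
$$\sqrt{d\,|F|}\le C\big(B+KB/d\big)\le C\sqrt{Ld}.$$
Again $|F|\le CL$, and the proof is complete.

The returned hyperplane is also close to $g$ on new points.

**Corollary**

*Under the assumptions of Theorem 1, and on the same event, the hyperplane $f$ returned by the heuristic satisfies $\mu(fg\le0)\le C(k+d+t)/n$.*

Proof. We may assume $K\le c_0n$. The returned hyperplane makes at most $CL$ errors, so its sign is opposite to that of $g$ on at most $CL+k$ sample points. By Lemma 5, $\theta=\|f-g\|\le CK/n$. Where $fg\le0$ we have $|g|\le|f-g|$. For small $c_0$, (1) then implies $|z_1|\le C\theta(1+|z_2|)$. By Lemma 1(a), this region has probability at most $C\theta$.

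## COMPARISON WITH THE INTEGER OPTIMUM

Theorem 1 compares the heuristic with a hyperplane fixed before the sample is drawn. Its dependence on $t$ allows us to dispense with that hyperplane at the price of an additive term. Let OPT be the least number of points misclassified by any hyperplane, whether or not it satisfies (N).

**Theorem 2**

*For each $\gamma\in(0,1/2]$ there is a constant $C$ with the following property. Draw $n\ge2$ independent points from a log-concave density on $\mathbb R^d$. With probability at least $1-1/n$, for every division with $n_1,n_2\ge\gamma n$, the heuristic returns a hyperplane that misclassifies at most $C(\mathrm{OPT}+d\log n)$ points.*

Proof. Take $\mu$ isotropic, and let $t=C_2d\log n$ for a large absolute constant $C_2$. We need only consider cases with $\mathrm{OPT}+t\le cn$, since otherwise the bound can be made to exceed $n$. By Markov's inequality, all $|A_i|\le n^2$ except with probability $d/n^3\le n^{-2}$.

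Form a family of functions $g(A)=Ax-b$ by taking $x$ from an $n^{-4}$-net of the unit sphere and $b$ from an $n^{-2}$-net of $[-n^2-1,n^2+1]$. The family can be chosen with at most $n^{Cd}$ members, where this $C$ is absolute. Each member has the following properties except with probability $7e^{-t}$.

1. At most $Ct$ sample points have $|g_i|\le1/n$. This follows from the Chernoff bound, since $g(A)$ has a bounded density.
2. The fraction of the sample on each side of $g$ is within $\gamma/4$ of the probability of that side. This follows from Hoeffding's inequality, since $t\le cn$.
3. If both sides have probability at least $\gamma/2$, the conclusion of Theorem 1 holds for $g$.

For large $C_2$, all members have these properties and all $|A_i|\le n^2$, with probability at least $1-2n^{-2}\ge1-1/n$.

Now take any admissible division and an optimal hyperplane for it. We may assume that this hyperplane has $|x|=1$ and $|b|\le n^2+1$. Some member $g$ of the family differs from it by at most $1/n$ at every sample point. By property 1, $g$ misclassifies $k\le\mathrm{OPT}+Ct\le\gamma n/4$ points. Each side of $g$ therefore holds at least $3\gamma n/4$ points, and by property 2 it has probability at least $\gamma/2$. Property 3 bounds the errors of the heuristic by $C(k+t)\le C(\mathrm{OPT}+d\log n)$. This completes the proof.

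## CONCLUSIONS

For log-concave data and groups of comparable size, postoptimization changes the order of the error of the Min Sum model. One pass can turn $k$ wrong labels into order $k\log(n/k)$ errors. Repeated deletion, at a fixed confidence level and with $n\ge Cd$, brings this to order $k$ in every dimension. The normalization (N) contributes in two ways. It prevents a solution from lowering its deviations merely by shrinking, which gives Lemma 5. It also leaves the feasible set unchanged by deletions, which gives (12).

The results have limits. The constants have not been optimized, and they must grow as the groups become more unequal. The benchmark in Theorem 1 is the number of altered labels, which can exceed OPT. Theorem 2 gives a constant factor relative to OPT only when OPT is at least of order $d\log n$. We do not know whether its additive term can be removed.
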